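# A SHORT PROOF OF ZHANG'S THEOREM ON TIGHT SMOOTH APPROXIMATIONS OF MAXIMUM-LIKE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be the support function of a non-empty compact subset $K$ of the unit sphere in $\mathbb R^n$. K. Zhang computed the quadratic upper compensated convex transform of $F$ and showed that it is a convex $C^{1,1}$ approximation which equals $F$ away from the medial axis of $K$. For finite $K$ he also bounded the volume of the part of a ball centred at $0$ on which the two functions differ. We give a short, self-contained proof of the whole theorem from the first-order condition of one quadratic maximization problem. The proof yields the best constants that are independent of $K$. In particular, the volume bound does not depend on the number of points of $K$, and it extends to all compact subsets of the sphere.

*Mathematics Subject Classification.* 52A41, 49J52, 90C25.

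*Key words and phrases.* Maximum function, compensated convex transform, tight approximation, medial axis, Voronoi cell.

## 1. Introduction

This paper concerns the *quadratic upper transform*, introduced by Zhang [10] and defined for $\lambda>0$ by

$$C^u_{2,\lambda}(f)=\lambda|\cdot|^2-C\big(\lambda|\cdot|^2-f\big). \tag{1}$$

Here $C(g)$ is the largest convex function below $g$. For a set $K$, the symbol $C(K)$ denotes the convex hull.

The transform of the maximum function $\max_i x_i$ was computed in [10]. In [11], Zhang replaced the standard basis, which generates this function, by an arbitrary compact subset $K$ of the unit sphere $S^{n-1}$. We prove his main result [11, Theorem 1.1] in the following sharper form. Write $M_K$ for the *medial axis* of $K$, the set of points of $\mathbb R^n$ with at least two nearest points in $K$.

**Theorem 1.1.** *Suppose that $K\subset S^{n-1}$ is non-empty and compact and that $\lambda>0$. Put $F(x)=\max_{y\in K}\langle x,y\rangle$. Then*

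$$C^u_{2,\lambda}(F)(x)=\lambda|x|^2-\lambda\operatorname{dist}^2\Big(x,\,C\Big(\frac K{2\lambda}\Big)\Big)+\frac1{4\lambda},\qquad x\in\mathbb R^n, \tag{2}$$

*and the following statements hold.*

(i) **Error bound.** *For all $x\in\mathbb R^n$,*

$$0\le C^u_{2,\lambda}(F)(x)-F(x)\le\frac1{4\lambda}. \tag{3}$$

(ii) **Convexity and regularity.** *The function $C^u_{2,\lambda}(F)$ is convex and of class $C^{1,1}$. For all $x,x'\in\mathbb R^n$,*

$$|DC^u_{2,\lambda}(F)(x)-DC^u_{2,\lambda}(F)(x')|\le2\lambda|x-x'|,\qquad |DC^u_{2,\lambda}(F)(x)|\le1. \tag{4}$$

(iii) **Tightness.** *If $\operatorname{dist}(x,M_K)\ge 1/(2\lambda)$, then $C^u_{2,\lambda}(F)(x)=F(x)$.*

(iv) **Volume bound for finite sets.** *Let $R>1/(2\lambda)$ and $E_R^{(\lambda)}=\{x\in B(0,R):\ C^u_{2,\lambda}(F)(x)\ne F(x)\}$. If $K$ is finite, then*

$$\frac{\operatorname{meas}(E_R^{(\lambda)})}{\operatorname{meas}(B(0,R))}\le1-\Big(1-\frac1{2\lambda R}\Big)^n\le\frac n{2\lambda R}. \tag{5}$$

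Each item contains its counterpart in [11]. There the error bound is $1/\lambda$, and tightness is stated for $x\notin C(K/(2\lambda))$ with $\operatorname{dist}(x,M_K)>2/\lambda$. The volume bound there is $C(m,n)/(\lambda R)$ for $R>1/\lambda$, where $m$ is the number of points of $K$. The medial axis of [11] is a closed set containing our $M_K$, so (iii) also holds with that convention.

The idea of the proof is to write each point as $x=z+p/(2\lambda)$, where $p$ is an average of points of $K$ nearest to $z$. The vector $p$ turns out to be the gradient of the transform at $x$, and the error at $x$ is at most $(1-|p|^2)/(4\lambda)$. If the error is positive, then $p$ is an average of at least two different points, so $z\in M_K$. This is (iii). In the other direction, translate the Voronoi cell of each $y\in K$ by $y/(2\lambda)$. The translated cells are disjoint and the error vanishes on them. This gives (iv).

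The proof in [11] uses a different argument for each item. It obtains (i) from supporting planes of $C(K)$, and (ii) from the regularity of the squared distance to a convex set. For (iii) it treats a near and a far region separately and integrates the nearest-point map of the non-convex set $K/(2\lambda)$; see Remark 2.4 for a difficulty with that step. For (iv) it sums estimates over the faces of the polytope $C(K)$, dimension by dimension.

Later work gives other routes to parts of the theorem. Zhang, Orlando and Crooks [13] identified the transforms with mixed Moreau envelopes and proved (3) for all $1$-Lipschitz functions. Samakhoana and Grimmer [8, Lemma 4.3 and (4.5)] describe this mixed envelope for sublinear functions. Together with Moreau's duality theory [5], these results yield (2), (i) and (ii). Zhang, Crooks and Orlando [12, Theorem 3.3] proved a tightness theorem for the squared distance to a closed set, using a structure lemma for $C^{1,1}$ convex envelopes. Applied to $(1+\mu)K/(2\lambda)$ with a large scale parameter $\mu$, it gives (iii) when $\operatorname{dist}(x,M_K)>1/(2\lambda)$. Thus the improved constants in (i) and (iii) are not new. The proof below needs none of these results and no facial structure. Yin and Zhang [9] study tightness and sharp error estimates for the finite maximum function; we know that paper only through its abstract. We have not found (5) in the literature.

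Several of our ingredients are known. Lemma 2.1 is the classical characterization of the projection onto a convex set, and $x=z+p/(2\lambda)$ is a Moreau decomposition [5]. The case in which $p$ is a vertex appears in machine learning as a margin property [2, 3]. Formula (7) is a smoothing of Nesterov's type [6]. It is noted in [11] after Theorem 2.3, but is not used there to prove Theorem 1.1. The short averaging argument for (2) is Zhang's [11, Lemma 2.1(i)], so the simplification lies in (i)–(iv), chiefly in the last two items. Our proof of (iv) is akin to the comparison of a contact set with an inner parallel body by McMullen [4] and by Azagra, Cappello and Hajłasz [1, Lemmas 3.2 and 3.3]. Here translations take the place of a Lipschitz projection.

In Section 2 we prove Theorem 1.1. We then extend (5) to compact $K\subset S^{n-1}$ and show by two examples that the constants are optimal.

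## 2. Proof of the approximation theorem for maximum-like functions

We write $B(0,R)$ for the open ball and $\operatorname{meas}$ for Lebesgue measure, and we set $\operatorname{dist}(x,\emptyset)=+\infty$. Put

$$t=\frac1{2\lambda},\qquad Q=C(K).$$

The set $Q$ lies in the closed unit ball, and it is compact, being the convex hull of a compact subset of $\mathbb R^n$ [7, Theorem 17.2]. By linearity, $F(z)=\max_{q\in Q}\langle z,q\rangle$. For $y\in K$ we have $|z-y|^2=|z|^2+1-2\langle z,y\rangle$. Hence $y$ is a nearest point of $K$ to $z$ exactly when $\langle z,y\rangle=F(z)$.

For $q\in Q$ consider the affine function

$$\ell_q(x)=\langle x,q\rangle+\frac t2\big(1-|q|^2\big)=\lambda|x|^2-\lambda|x-tq|^2+\frac t2. \tag{6}$$

Let $G(x)$ denote the right-hand side of (2). The two expressions in (6) give, respectively,

$$F=\max_{y\in K}\ell_y,\qquad G=\max_{q\in Q}\ell_q. \tag{7}$$

**Lemma 2.1.** *For each $x\in\mathbb R^n$ there is exactly one $p(x)\in Q$ with $G(x)=\ell_{p(x)}(x)$. A point $p\in Q$ equals $p(x)$ if and only if*

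$$\langle z,p\rangle=F(z),\qquad\text{where } z=x-tp. \tag{8}$$

*Proof of Lemma 2.1.* For $p,q\in Q$ and $z=x-tp$, formula (6) gives

$$\ell_q(x)-\ell_p(x)=\langle z,q-p\rangle-\frac t2|q-p|^2. \tag{9}$$

If (8) holds, this is negative for every $q\ne p$, so $p$ is the only maximizer. Conversely, let $p$ be a maximizer, which exists by compactness. Replace $q$ in (9) by $p+s(q-p)$ with $0<s\le1$, divide by $s$ and let $s\to0$. We obtain $\langle z,q-p\rangle\le0$ for all $q\in Q$, which is (8). □

*Proof of Theorem 1.1.* Fix $x$, and let $p=p(x)$ and $z=x-tp$. Write $p=\sum_i\theta_iy_i$ as a finite sum with $y_i\in K$, $\theta_i>0$ and $\sum_i\theta_i=1$.

*Formula* (2). By (6) and (7),

$$\varphi:=\lambda|\cdot|^2-F=\min_{y\in K}\lambda|\cdot-ty|^2-\frac t2,\qquad \psi:=\lambda|\cdot|^2-G=\min_{q\in Q}\lambda|\cdot-tq|^2-\frac t2.$$

Thus $\psi\le\varphi$. Also $\psi$ is convex, because $(w,q)\mapsto|w-tq|^2$ is jointly convex and $Q$ is convex. Since $x=\sum_i\theta_i(z+ty_i)$, every convex function $u\le\varphi$ satisfies

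$$u(x)\le\sum_i\theta_i\,\varphi(z+ty_i)\le\lambda|z|^2-\frac t2=\psi(x).$$

As $x$ is arbitrary, $C(\varphi)=\psi$. That is, $C^u_{2,\lambda}(F)=G$.

(i) We have $F\le G$ by (7), while $G(x)=\ell_p(x)$ and $\langle x,p\rangle\le F(x)$. Therefore

$$0\le G(x)-F(x)\le\frac t2\big(1-|p(x)|^2\big), \tag{10}$$

which implies (3).

(ii) By (7), $G$ is a maximum of affine functions, so it is convex. Take a second point $x'$, with $p'=p(x')$ and $z'=x'-tp'$. By (8), $\langle z,p-p'\rangle\ge0\ge\langle z',p-p'\rangle$. Subtracting gives $t|p-p'|^2\le\langle x-x',p-p'\rangle$, and so $|p-p'|\le2\lambda|x-x'|$. The inequalities $G(x')\ge\ell_p(x')$ and $G(x)\ge\ell_{p'}(x)$ now yield

$$0\le G(x')-G(x)-\langle p,x'-x\rangle\le\langle p'-p,x'-x\rangle\le2\lambda|x'-x|^2.$$

Hence $G$ is differentiable with $DG(x)=p(x)\in Q$, and (4) follows.

(iii) None of the numbers $\langle z,y_i\rangle$ exceeds $F(z)$, and by (8) their weighted average equals $F(z)$. So they all equal $F(z)$, and every $y_i$ is a nearest point of $K$ to $z$. Suppose that $G(x)\ne F(x)$. Then $|p|<1$ by (10), so the unit vectors $y_i$ are not all equal. Thus $z\in M_K$, and

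$$\operatorname{dist}(x,M_K)\le|x-z|=t|p|<t.$$

(iv) Let $a_1,\dots,a_m$ be the distinct points of $K$. Partition $B(0,R-t)$ into Borel sets $W_1,\dots,W_m$ by putting $w$ in $W_j$ when $j$ is the first index with $\langle w,a_j\rangle=F(w)$. By Lemma 2.1, $p(w+ta_j)=a_j$ for $w\in W_j$. Consequently the translates $W_j+ta_j$ are pairwise disjoint, and $G=F$ on each of them by (10). They all lie in $B(0,R)$, so

$$\operatorname{meas}\big(B(0,R)\setminus E_R^{(\lambda)}\big)\ge\sum_{j=1}^m\operatorname{meas}(W_j)=\Big(1-\frac tR\Big)^n\operatorname{meas}(B(0,R)).$$

This is the first inequality in (5). The second is Bernoulli's inequality. □

The rest of the paper is not needed for Theorem 1.1. Since $m$ does not appear in (5), the finiteness assumption can be removed.

**Corollary 2.2.** *Estimate (5) holds for every non-empty compact $K\subset S^{n-1}$, every $\lambda>0$ and every $R>1/(2\lambda)$.*

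*Proof of Corollary 2.2.* Choose non-empty finite sets $K_1\subset K_2\subset\cdots\subset K$ whose union is dense in $K$. Then the union of the sets $C(K_k)$ is dense in $Q$. By (7), the corresponding functions $F_k$ and $G_k$ converge pointwise to $F$ and $G$. Hence each $x\in E_R^{(\lambda)}$ satisfies $G_k(x)\ne F_k(x)$ for all large $k$. Fatou's lemma gives

$$\operatorname{meas}(E_R^{(\lambda)})\le\liminf_{k\to\infty}\operatorname{meas}\{x\in B(0,R):\ G_k(x)\ne F_k(x)\},$$

and Theorem 1.1(iv) applies to each $K_k$. □

**Example 2.3.** Let $K=\{e_1,-e_1\}$, so that $F(x)=|x_1|$ and $M_K=\{x_1=0\}$. By (7),

$$G(x)=\begin{cases}\lambda x_1^2+\dfrac1{4\lambda}=|x_1|+\lambda(t-|x_1|)^2,&|x_1|\le t,\\[1ex] |x_1|,&|x_1|\ge t.\end{cases}$$

The bounds in (3) and (4) are attained, and $G(x)>F(x)$ whenever $\operatorname{dist}(x,M_K)<t$. So none of the constants in (i)–(iii) can be lowered.

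**Remark 2.4.** Let $P(x)$ be the nearest point to $x$ in $tK$. The proof of tightness at a point $x_0$ in [11] uses the inequality $\langle w-P(x),x-P(x)\rangle\le0$ for all $w\in tK$ and all $x$ with $|x-x_0|\le2/\lambda$. This can fail, because $tK$ is not convex. In Example 2.3 with $n=1$, take $0<\varepsilon<t$, $x_0=2/\lambda+\varepsilon$, $x=\varepsilon$ and $w=-t$. The inner product is then $2t(t-\varepsilon)>0$. The proof above projects only onto the convex set $tQ$, so the difficulty does not arise.

**Example 2.5.** Fix $n$, $\lambda$ and $R>t$, and let $0<c<1$. By compactness of the sphere, there is a finite set $K=\{a_1,\dots,a_m\}\subset S^{n-1}$ with $F(z)\ge c|z|$ for all $z$. Put $V_j=\{z:\langle z,a_j\rangle=F(z)\}$.

Suppose that $|x|<R$ and $G(x)=F(x)$. Then $G(x)=\ell_{a_j}(x)$ for some $j$. By Lemma 2.1, the point $z=x-ta_j$ lies in $V_j$, and hence

$$c|z|\le F(z)=\langle x,a_j\rangle-t<R-t.$$

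Thus $B(0,R)\setminus E_R^{(\lambda)}$ is covered by the sets $ta_j+\big(V_j\cap B(0,(R-t)/c)\big)$. Two different cells $V_j$ meet only within a hyperplane, so

$$\frac{\operatorname{meas}(E_R^{(\lambda)})}{\operatorname{meas}(B(0,R))}\ge1-c^{-n}\Big(1-\frac1{2\lambda R}\Big)^n.$$

Letting $c\to1$ shows that the middle expression in (5) is the supremum of the left-hand side over all finite $K\subset S^{n-1}$.

## References

[1] D. Azagra, A. Cappello, P. Hajłasz, *A geometric approach to second-order differentiability of convex functions*, arXiv:2303.06265 (2023).

[2] M. Blondel, A. F. T. Martins, V. Niculae, *Learning with Fenchel–Young losses*, J. Mach. Learn. Res. **21** (2020); arXiv:1901.02324.

[3] A. F. T. Martins, R. F. Astudillo, *From softmax to sparsemax: a sparse model of attention and multi-label classification*, arXiv:1602.02068 (2016).

[4] P. McMullen, *On the inner parallel body of a convex body*, Israel J. Math. **19** (1974), 217–219.

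[5] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.

[6] Yu. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program. Ser. A **103** (2005), 127–152.

[7] R. T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, 1970.

[8] T. Samakhoana, B. Grimmer, *The optimal smoothings of sublinear functions and convex cones*, arXiv:2508.06681 (2025).

[9] K. Yin, K. Zhang, *A tight smooth approximation of the maximum function and its applications*, J. Convex Anal. **29** (2022), 1193–1224.

[10] K. Zhang, *Compensated convexity and its applications*, Ann. Inst. H. Poincaré Anal. Non Linéaire **25** (2008), 743–771.

[11] K. Zhang, *Convex analysis based smooth approximations of maximum functions and squared-distance functions*, J. Nonlinear Convex Anal. **9** (2008), 379–406.

[12] K. Zhang, E. Crooks, A. Orlando, *Compensated convexity, multiscale medial axis maps and sharp regularity of the squared-distance function*, SIAM J. Math. Anal. **47** (2015), 4289–4331.

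[13] K. Zhang, A. Orlando, E. Crooks, *Compensated convexity and Hausdorff stable geometric singularity extractions*, Math. Models Methods Appl. Sci. **25** (2015), 747–801.
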